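# SPECTRAL ESTIMATES AND KRYLOV COMPLEXITY FOR UNREDUCED KKT SYSTEMS ON THE CENTRAL PATH OF A GAUSSIAN LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the KKT matrices on the central path of Todd's random linear program, whose $m\times n$ constraint matrix $J$ is Gaussian, with $m/n$ bounded away from 0 and 1. The results hold with high probability for barrier parameters $\mu$ between a multiple of $(\log n/n)^2$ and a small constant. The eigenvalue of the unreduced $3\times3$ matrix closest to zero has modulus of exact order $\sqrt\mu/\log(1/\mu)$. Up to logarithms its condition number is $\mu^{-1/2}$, against $\mu^{-3/2}$ for the reduced matrix and the normal equations.

In exact arithmetic, a safeguarded path-following method with unpreconditioned MINRES reaches any such $\mu$ using $O(\log^3n)$ linear systems and $O(\mu^{-1/2}\log^4n)$ products with $J$ and $J^T$. Conversely, for $\mu\ge n^{-2/3}\log^2n$, every algorithm that accesses $J$ only through products needs $\Omega(\mu^{-1/2})$ of them to solve one KKT system whose right-hand side is Gaussian in the first block and zero in the others.

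**Key words.** interior point methods, random linear programs, indefinite linear systems, eigenvalue bounds, MINRES, query complexity

## 1. Introduction

Each iteration of a primal-dual Interior Point (IP) method for the pair

$$\min_x\ c^Tx\ \text{ subject to }\ Jx=b,\ x\ge0,\qquad \max_{y,z}\ b^Ty\ \text{ subject to }\ J^Ty+z=c,\ z\ge0 \tag{1.1}$$

solves a linear system. Its matrix can be the *unreduced* $3\times3$ matrix $K_3$ of [6], the *reduced* matrix $K_2$, or the matrix $K_1$ of the normal equations. Greif, Moulding and Orban [10] argued for $K_3$ on spectral grounds. Morini, Simoncini and Tani [15] completed their analysis with eigenvalue bounds that stay away from zero near a nondegenerate solution; see also [7, 16].

These bounds are expressed through the iterate and the solution, and they leave two questions open. How ill conditioned does each formulation become on a typical problem? Could another formulation, or a preconditioner, make a Krylov solver substantially cheaper?

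We address both questions in Todd's model [18], where $J$ is Gaussian and the vector of ones is primal and dual feasible. The difficulty is that the central point depends on $J$, so the KKT matrices are not standard random matrices.

Mizuno, Todd and Ye [13] predicted long IP steps under the heuristic assumption that the scaled null space is freshly random at each iteration. Rigorous analyses of random or perturbed programs give bounds polynomial in the dimension: $O(\sqrt n\log n)$ IP iterations for exact termination [20], smoothed bounds through condition numbers [5], and polynomial bounds for a restarted first-order method in a planted model [19]. We know of no earlier determination of the conditioning of KKT matrices along the path.

Let $m/n$ be bounded away from 0 and 1, and let $C_0(\log n/n)^2\le\mu\le\mu_0$ for suitable constants $C_0,\mu_0$. We prove that the following hold with high probability.

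* The norm $\|K_3^{-1}\|$ has exact order $\mu^{-1/2}\log(1/\mu)$. Up to logarithms, $K_3$ has condition number $\mu^{-1/2}$, while $K_2$ and $K_1$ have condition number $\mu^{-3/2}$ (Theorem 4.3).
* In exact arithmetic, the path can be followed to $\mu$ with $O(\log^3n)$ unreduced systems and $O(\mu^{-1/2}\log^4n)$ MINRES iterations in total (Theorem 5.2).
* If also $\mu\ge n^{-2/3}\log^2n$, solving one system with a Gaussian first block as right-hand side requires $\Omega(\mu^{-1/2})$ products with $J$ or $J^T$ (Theorem 5.3). In this range, no formulation or preconditioner built from such products improves on plain MINRES for $K_3$ by more than logarithmic factors.

The starting point is an exact formula for the joint law of the central point and $\ker J$. It is of Kac–Rice type [2]; that method was applied to Hessians at minimizers of empirical risks in [1].

Section 2 describes the model. Section 3 derives the law of a central point, and Section 4 gives the spectral estimates. Section 5 treats the iterative solution, and Section 6 draws conclusions.

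**Notation.** We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the vector of ones, $X=\operatorname{diag}(x)$ and $\hat u=u/\|u\|$. Subvectors and column submatrices are $x_S$ and $G_S$, and $G^+$ is the pseudoinverse. We set $\ell=\log n$.

We fix $\gamma\in(0,1/2]$ and assume $\gamma n\le m\le(1-\gamma)n$. *With high probability* (w.h.p.) means with probability at least $1-n^{-A}$ for all large $n$, where $A$ is any prescribed constant. Polynomially many such events therefore hold together w.h.p. In estimates, $c$ and $C$ denote positive constants that depend only on $\gamma$ and $A$. The constants $C_0$ and $\mu_0$ are chosen last, large and small respectively.

## 2. Preliminaries

For $x,z>0$ let $\theta_i=z_i/x_i$ and

$$K_3=\begin{bmatrix}0&J^T&-Z^{1/2}\\ J&0&0\\ -Z^{1/2}&0&-X\end{bmatrix},\qquad K_2=\begin{bmatrix}\Theta&J^T\\ J&0\end{bmatrix},\qquad K_1=J\Theta^{-1}J^T.$$

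Throughout, $J$ has independent $N(0,1/n)$ entries, $b=J\mathbf 1$, and the cost vector is $\mathbf 1$. The subspace $W=\ker J$ is uniformly distributed, and $\Pi$ denotes the orthogonal projector onto it. The central point of parameter $\mu$ is the unique positive solution of

$$x_iz_i=\mu\ \ (1\le i\le n),\qquad u:=x-\mathbf 1\in W,\qquad s:=z-\mathbf 1\in W^\perp. \tag{2.1}$$

Exchanging $(x,W,m)$ with $(z,W^\perp,n-m)$ preserves (2.1). We call the resulting version of a statement its *mirror*. We set

$$\delta=\sqrt\mu,\qquad k=\lceil n\delta\rceil,\qquad L=\log(1/\delta),\qquad \mathcal I=[\,C_0\ell^2/n^2,\ \mu_0\,].$$

For $\mu\in\mathcal I$, $k$ exceeds a large multiple of $\ell$, so failure probabilities $e^{-ck}$ are negligible.

Let $P$ be the orthogonal projector onto $\Theta^{1/2}W$. Then $Q=I-P$ projects onto $\Theta^{-1/2}W^\perp$, and differentiating (2.1) gives

$$\frac{d\log x}{d\log\mu}=P\mathbf 1,\qquad \frac{d\log z}{d\log\mu}=Q\mathbf 1. \tag{2.2}$$

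Both vectors have norm at most $\sqrt n$.

We use the following known facts. Here $G$ has independent $N(0,1)$ entries, and $E,E'$ are fixed matrices.

**(G1)** W.h.p. the singular values and column norms of $J$ lie in $[c,C]$. Moreover, $\|w\|\le C\|w\|_1/\sqrt n$ for all $w\in W\cup W^\perp$ [12].

**(G2)** If $G$ is $(q+p)\times q$ with $p\ge4$, then $\|G^+\|^2\le C(q+p)/p^2$ and $\|G^+\|_F^2\le Cq/p$, except with probability $Ce^{-p}$ [11, §10].

**(G3)** Except with probability $Ce^{-k}$,
$$\|EGE'\|\le\|E\|\|E'\|_F+\|E\|_F\|E'\|+C\sqrt k\,\|E\|\|E'\|.$$
If $G$ has $k$ columns, then with the same probability $\big|\|EGa\|-\|E\|_F\big|\le C\sqrt k\|E\|$ for all unit vectors $a$. These are Gordon's inequalities [8] combined with Gaussian concentration.

**(G4)** If $\epsilon$ is a vector of independent uniform signs or standard Gaussians, then w.h.p. [17]
$$|\epsilon^TE\epsilon-\operatorname{tr}E|\le C(\sqrt\ell\,\|E\|_F+\ell\|E\|),\qquad \big|\|E\epsilon\|-\|E\|_F\big|\le C\sqrt\ell\,\|E\|.$$

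## 3. The law of a central point

In the next two statements we replace $\mathbf 1$ in (2.1) by $\alpha\mathbf 1$ with $\alpha>\sqrt\mu$, so that $u=x-\alpha\mathbf 1$ and $s=z-\alpha\mathbf 1$. The solution is $\alpha$ times the central point of parameter $\mu/\alpha^2$. Write $x_i=\sqrt\mu\,e^{t_i}$ and $z_i=\sqrt\mu\,e^{-t_i}$.

For orthogonal nonzero vectors $u,s$, let $\nu=\nu_{u,s}$ be the uniform law on the $(n-m)$-dimensional subspaces that contain $u$ and are orthogonal to $s$. If the rows of $U$ form an orthonormal basis of $W^\perp$, put

$$\mathcal D(t,W)=\sum_{|B|=m}\det(U_B)^2\prod_{i\in B}x_i\prod_{i\in N}z_i,\qquad N=\{1,\dots,n\}\setminus B.$$

**Theorem 3.1.** *The law of $(t,W)$ is*

$$c_{n,m}\,\|u\|^{1-m}\|s\|^{1+m-n}\,\mathcal D(t,W)\ \nu_{u,s}(dW)\ \frac{\sigma(dt)}{\|\nabla_t(u^Ts)\|}, \tag{3.1}$$

*where $\sigma$ is surface measure on $\{t:u^Ts=0\}$ and $c_{n,m}$ depends only on $n$ and $m$.*

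*Proof.* First allow any $h>0$ in place of $\alpha\mathbf 1$. The conditions $u=x-h\in W$ and $s=z-h\in W^\perp$ say that $h=(I-\Pi)x+\Pi z$. For fixed $W$, existence and uniqueness of central points show that the map $t\mapsto h$ is injective and covers the positive orthant. Its Jacobian has modulus $\det Z\cdot\det(U\Theta^{-1}U^T)$, which equals $\mathcal D$ by the Cauchy–Binet formula. Hence, for test functions $\phi$ and $\Phi$,

$$\int\phi(h)\,\mathbb E\,\Phi(t(W,h),W)\,dh=\int\mathbb E\big[\phi(h(t,W))\,\Phi(t,W)\,\mathcal D(t,W)\big]\,dt. \tag{3.2}$$

Fix $t\neq0$ and let $v=x-z$. The point $h=z+(I-\Pi)v$ lies on the sphere $\{h:u^Ts=0\}$, whose diameter is $\|v\|$. By invariance, its law is symmetric about the axis of direction $v$, and the law of $W$ given $h$ is $\nu_{u,s}$.

Write $\|s\|=\|v\|\cos\psi$ and $\|u\|=\|v\|\sin\psi$. Since $\cos^2\psi$ has the Beta$(m/2,(n-m)/2)$ law, $\psi$ has density proportional to $\cos^{m-1}\psi\,\sin^{n-m-1}\psi$. The area element of the sphere is proportional to $\|v\|^{n-1}(\cos\psi\sin\psi)^{n-2}d\psi$. So the surface density of $h$ is

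$$c_{n,m}\|u\|^{1-m}\|s\|^{1+m-n}/\|v\|,\qquad\text{where }\|v\|=\|\nabla_h(u^Ts)\|.$$

Insert this in (3.2) and exchange the integrations by the coarea formula. This gives (3.1), tested against $\Phi$, for almost every $h$.

Now take $\Phi$ continuous, with compact support avoiding the points where $x=z$, $x=\alpha\mathbf 1$ or $z=\alpha\mathbf 1$. These points have probability zero. Both sides are then continuous in $h$ near $\alpha\mathbf 1$, so they agree at $\alpha\mathbf 1$. □

The factor $\mathcal D$ can increase small probabilities only to a limited extent.

**Corollary 3.2.** *We have $\mathbb E_\nu\mathcal D=c'_{n,m}\sum_B\omega_B\prod_Bx_i\prod_Nz_i$, where $\|\hat s_B\|^2\|\hat u_N\|^2\le\omega_B\le1$. For every event $\mathcal E$, almost surely,*

$$\mathbb P(\mathcal E\mid x,z)\le n\,\nu_{u,s}(\mathcal E)^{1/2}. \tag{3.3}$$

*Proof.* Take $\hat s^T$ as the first row of $U$. The other rows, $U'$, form a uniform orthonormal frame in $\{u,s\}^\perp$. If $s_B=0$, then $\det U_B=0$ and we put $\omega_B=0$.

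Otherwise let the columns of $E$ be an orthonormal basis of the vectors supported on $B$ and orthogonal to $s$. Then $|\det U_B|=\|\hat s_B\|\,|\det(U'E)|$. The projection of $E$ onto $\{u,s\}^\perp$ has Gram determinant $1-\|E^T\hat u\|^2\in[\|\hat u_N\|^2,1]$. Thus $\det(U_B)^2$ has the law of $\omega_BY$, where $\omega_B=\|\hat s_B\|^2(1-\|E^T\hat u\|^2)$ and $Y$ is a squared maximal minor of a uniform $(m-1)\times(n-2)$ frame.

Multiplying $Y$ by an independent Wishart determinant gives the squared determinant of a Gaussian matrix of order $m-1$. Therefore

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\prod_{j=1}^{m-1}\frac{j+2}{j}\le n^2.$$

Minkowski's inequality gives $\|\mathcal D\|_{L^2(\nu)}\le n\,\mathbb E_\nu\mathcal D$, and (3.3) follows by the Cauchy–Schwarz inequality. □

We return to $\alpha=1$. The next theorem shows that the number of indices with $x_i$ comparable to $z_i$ is of order $k$. It is deduced from (3.1) in the Appendix.

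**Theorem 3.3.** *There is a constant $\Lambda>1$ such that, w.h.p., every central point with $\mu\in\mathcal I$ satisfies the following statements and their mirrors:*

1. $\|x\|_\infty\le C\sqrt\ell$, $\ \|x\|\le C\sqrt n$ *and* $\|x\|_1\ge cn$;
2. $\#\{i:\max(x_i,z_i)\le\tau\}\le Cn\tau$ *for all* $\tau\ge\delta$;
3. *the set $F=\{i:x_i>\Lambda z_i\}$ has at most $m-k$ elements;*
4. $\sum_{i:\,z_i>x_i}1/z_i\ge cnL$.

We call such a point *regular*. Since $\min(\theta_i,\theta_i^{-1})=\mu/\max(x_i,z_i)^2$, dyadic summation in item 2, together with item 3, gives

$$\sum_i\min(\theta_i,\theta_i^{-1})\le Ck,\qquad \sum_i\min(\theta_i,\theta_i^{-1})^{1/2}\le CkL,\qquad \big|\#\{i:\theta_i\le1\}-m\big|\le Ck. \tag{3.4}$$

## 4. Spectral estimates

Fix a regular point, and let $V$ be a uniform subspace of dimension $n-m$. By invariance,

$$W=(V+\operatorname{span}u)\cap s^\perp \tag{4.1}$$

has law $\nu_{u,s}$. Moreover,

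$$V\cap s^\perp\subset W\subset V+\operatorname{span}u,\qquad V^\perp\cap u^\perp\subset W^\perp\subset V^\perp+\operatorname{span}s.$$

By (3.3) and Theorem 3.3, a property of $W$ that holds w.h.p. in this model, uniformly over regular points, holds w.h.p. at the central point for each $\mu\in\mathcal I$. In the next two lemmas only $V$ is random.

**Lemma 4.1.** *Let $M\ge1$, and let weights $\vartheta_i\ge c$, $i\notin F$, satisfy $\sum_{i\notin F}1/\vartheta_i\le CMk$. For each fixed $S\subset\{1,\dots,n\}$, w.h.p. all $w\in V+\operatorname{span}u$ satisfy*

$$\|w_S\|^2\le CM\Big(1+\frac{|S|}{k}\Big)\sum_{i\notin F}\vartheta_iw_i^2. \tag{4.2}$$

*Proof.* Let $V=\ker G$ with $G$ Gaussian of size $m\times n$. We have $|u_i|\ge1/2$ whenever $\theta_i>1$, so (3.4) gives $\|u_{F^c}\|\ge c\sqrt n\ge c\|u\|$. Put $q=u_{F^c}/\|u_{F^c}\|$.

Suppose $G(w-\lambda u)=0$, and let $\beta=q^Tw_{F^c}-\lambda\|u_{F^c}\|$. Then

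$$\begin{bmatrix}w_F-\lambda u_F\\ \beta\end{bmatrix}=-\widehat G^+G_{F^c}(I-qq^T)w_{F^c},\qquad \widehat G=[\,G_F,\ G_{F^c}q\,].$$

The matrix $\widehat G$ is Gaussian and independent of $G_{F^c}(I-qq^T)$. Its rows outnumber its columns by some $p\ge k-1$.

Let $E$ consist of the last row of $\widehat G^+$ and the rows indexed by $S\cap F$, say $j\le|S|+1$ rows in all. Projecting out the other columns of $\widehat G$ shows that $E$ has the singular values of the pseudoinverse of a Gaussian $(j+p)\times j$ matrix. By (G2), $\|E\|^2\le C(j+k)/k^2$ and $\|E\|_F^2\le Cj/k$.

Apply (G3) with $E'=(I-qq^T)\operatorname{diag}(\vartheta_i^{-1/2})$, for which $\|E'\|\le C$ and $\|E'\|_F^2\le CMk$. It bounds $\|(w-\lambda u)_{S\cap F}\|^2+\beta^2$ by the right-hand side of (4.2). The remaining terms are controlled by $|\lambda|\|u\|\le C(|\beta|+\|w_{F^c}\|)$ and $\|w_{F^c}\|^2\le C\sum_{i\notin F}\vartheta_iw_i^2$. □

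**Lemma 4.2.** *W.h.p. $V^\perp$ contains a subspace of dimension $k$, and $W^\perp$ one of dimension $k-1$, on which*

$$\zeta^T\Theta^{-1}\zeta\le C\delta\|\zeta\|^2,\qquad \zeta^TZ^{-1}\zeta\ge cL\|\zeta\|^2.$$

*Proof.* The vectors of $V^\perp$ that vanish on $F$ form a uniform subspace of $\mathbb R^{F^c}$ of dimension $m-|F|\ge k$. A random $k$-dimensional subspace of it has the law of the range of a Gaussian matrix $G$ with $k$ columns.

On $F^c$ we have $1/\theta_i\le\Lambda$ and $1/z_i\le\sqrt\Lambda/\delta$, while $\sum1/\theta_i\le Ck$ and $\sum1/z_i\ge cnL$. So (G3) gives, for all unit vectors $a$,

$$c\sqrt n\le\|Ga\|\le C\sqrt n,\qquad \|\Theta^{-1/2}Ga\|\le C\sqrt k,\qquad \|Z^{-1/2}Ga\|\ge\sqrt{cnL}-C\sqrt n.$$

Since $L$ is large, this proves the claim for $V^\perp$. Intersecting with $u^\perp$ proves it for $W^\perp$. □

**Theorem 4.3.** *In the model of Section 2, w.h.p. the following hold at all central points with $\mu\in\mathcal I$ simultaneously:*

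$$\frac{c\log(1/\mu)}{\sqrt\mu}\le\|K_3^{-1}\|\le\frac{C\log(1/\mu)}{\sqrt\mu},\qquad c\le\|K_3\|\le C\sqrt{\log n},$$

$$\frac c{\sqrt\mu}\le\|K_j^{-1}\|\le\frac C{\sqrt\mu},\qquad \frac c\mu\le\|K_j\|\le\frac{C\log n}{\mu},\qquad j=1,2.$$

*Moreover, at least $n\sqrt\mu-1$ eigenvalues of $K_3$ lie in $[-C\sqrt\mu/\log(1/\mu),\,0)$.*

*Proof.* By (2.2), multiplying $\mu$ by $1+n^{-5}$ changes each matrix by $o(n^{-2})$ in norm. It is therefore enough to treat a fixed $\mu$ and take a union over a grid. The bounds on $\|K_j\|$ follow from (G1), item 1 of Theorem 3.3, and $\theta_i=z_i^2/\mu=\mu/x_i^2$.

*Upper bound for $K_3^{-1}$.* Let $(w,y,p)$ be a unit vector, and let its image $(r_1,r_2,r_3)$ have norm $\rho$:

$$J^Ty-Z^{1/2}p=r_1,\qquad Jw=r_2,\qquad -Z^{1/2}w-Xp=r_3.$$

We must show that $\rho\ge c\delta/L$, so assume $\rho\le\delta$. The equations give

$$p^TXp=w^Tr_1-y^Tr_2-p^Tr_3\le\rho,\qquad \sum_i\frac{z_iw_i^2}{x_i+\delta}\le2p^TXp+\frac{2\rho^2}\delta\le4\rho.$$

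Apply Lemma 4.1 to $\Pi w$ with $1/\vartheta_i=(x_i+\delta)/z_i+\delta$. By (3.4) we may take $M=L$. Since $\|w-\Pi w\|\le C\rho$ and $\vartheta_i\le1/\delta$, the weighted sum in (4.2) is at most $C\rho$. Hence $\|w\|^2\le CL\rho/\delta$.

Next apply the mirror lemma to $\zeta=J^Ty=Z^{1/2}p+r_1$, with $1/\vartheta_i=\theta_i+\delta$ and $M=1$. The weighted sum is at most $4\rho$, so

$$\|\zeta_S\|^2\le C(1+|S|/k)\rho \tag{4.3}$$

for each of the $O(L)$ sets $S$ used below. Taking all indices gives $\|y\|^2\le C\rho/\delta$.

The indices with $x_i\ge\delta$ contribute at most $\rho/\delta$ to $\|p\|^2$. Split the others into classes $S=\{i:\tau<z_i\le2\tau\}$, for $\tau=\delta,2\delta,\dots$. Stop at the first $\tau\ge1$, whose class takes all remaining indices. Each class has $|S|\le Cn\tau$, so (4.3) gives

$$\|p_S\|^2\le\frac2\tau\big(\|\zeta_S\|^2+\rho^2\big)\le\frac{C\rho}\delta.$$

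Adding all the estimates yields $1\le CL\rho/\delta$.

*Lower bound for $K_3^{-1}$.* If $r_1=r_2=0$, the equations give $X^{1/2}p=-QX^{-1/2}r_3$. So the $(3,3)$ block of $K_3^{-1}$ is $-X^{-1/2}QX^{-1/2}$, which has the same nonzero eigenvalues as $-QX^{-1}Q$. For $\zeta$ in the subspace of $W^\perp$ given by Lemma 4.2, the Rayleigh quotient of $QX^{-1}Q$ at $\Theta^{-1/2}\zeta$ is

$$\frac{\zeta^TZ^{-1}\zeta}{\zeta^T\Theta^{-1}\zeta}\ge\frac{cL}\delta.$$

By interlacing, at least $k-1$ eigenvalues of $K_3^{-1}$ are at most $-cL/\delta$.

*The reduced matrices.* Let $(w,y)$ be a unit vector whose image $(r_1,r_2)$ under $K_2$ has norm $\rho\le\delta$. Then $w^T\Theta w\le\rho$. Apply Lemma 4.1 to $\Pi w$ with $1/\vartheta_i=\theta_i^{-1}+\delta$, and its mirror to $J^Ty=r_1-\Theta w$ with $1/\vartheta_i=\theta_i+\delta$. In both cases $M=1$, and we obtain $1\le C\rho/\delta$.

Finally, $-K_1^{-1}$ is a block of $K_2^{-1}$, and Lemma 4.2 with (G1) gives $\|K_1^{-1}\|\ge c/\delta$. □

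*Remark 4.4.* The estimates of [15] do not detect this gap. The bound of [15, Theorem 3.1] on the negative eigenvalues exceeds $-x_{\min}\ge-C\mu$. The bound $\mu_2$ of [15, Theorem 3.3] is positive throughout $\mathcal I$. Indeed, its hypotheses require at least $m$ inactive indices, so one of them lies outside $F$, and there $\sqrt{z_i}>x_i$.

## 5. Iterative solution

We work in exact arithmetic. For a symmetric matrix with condition number $\kappa$, MINRES reduces the residual by a factor $\varepsilon\le1/2$ in $O(\kappa\log(1/\varepsilon))$ iterations [9]. By Theorem 4.3, any accuracy $n^{-C}$ for $K_3$ costs $O(\delta^{-1}\ell^{5/2})$ iterations.

### 5.1. The speed of the central path

Since $P\mathbf 1+Q\mathbf 1=\mathbf 1$, the next theorem bounds both derivatives in (2.2). It proves, in this model, a bound of the kind anticipated in [13].

**Theorem 5.1.** *W.h.p., $\|P\mathbf 1\|_\infty\le C\sqrt{\log n}$ for all $\mu\in\mathcal I$.*

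*Proof.* As before, it suffices to fix a regular point and use (4.1). Let $P_0$ project onto $\Theta^{1/2}V$, and set $Q_0=I-P_0$ and $q=\Theta^{1/2}u=\delta\mathbf 1-\Theta^{1/2}\mathbf 1$.

Let $a$ and $a'$ be the orthogonal unit vectors along $Q_0q$ and $P_0\Theta^{-1/2}s$. By (4.1),

$$P=P_0+aa^T-a''a''^T$$

for a unit vector $a''\in\operatorname{span}(a,a')$. It is therefore enough to prove

$$\|P_0\mathbf 1\|_\infty\le C\sqrt\ell,\qquad \|a\|_\infty\le C\sqrt{\ell/k},\qquad |a^T\mathbf 1|\le C\sqrt k, \tag{5.1}$$

because the bounds for $a'$ are the mirrors of those for $a$.

Apply the mirror of Lemma 4.1 with $\vartheta_i=1/\theta_i$, to the full index set and to all singletons. It gives $\|\Theta^{1/2}Q_0\|^2\le C/\delta$ and $\theta_i(Q_0)_{ii}\le C$.

Lemma 4.2 gives $\operatorname{tr}(\Theta Q_0)\ge cn$. The indices with $\theta_i\le1$ contribute at most $Ck$ to this trace, and the others have $q_i^2\ge\theta_i/4$. Together with (3.4), this shows that $E=Q_0\operatorname{diag}(q)$ satisfies

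$$\|E\|^2\le C/\delta,\qquad cn\le\|E\|_F^2\le Cn,\qquad |\operatorname{tr}E|\le CkL.$$

For independent signs $\epsilon$, the subspace $\operatorname{diag}(\epsilon)V$ has the law of $V$. Hence $Q_0q$ has the law of $\operatorname{diag}(\epsilon)E\epsilon$. Applying (G4) to $E$ and to its rows gives

$$\|Q_0q\|\ge c\sqrt n,\qquad \|Q_0q\|_\infty\le C\sqrt{\ell/\delta},$$

$$|\mathbf 1^TQ_0q|\le C\big(kL+\sqrt{n\ell}+\ell\delta^{-1/2}\big)\le C\sqrt{nk}.$$

This proves the last two bounds in (5.1). The first follows in the same way, since the rows of $P_0$ have norm at most one. □

### 5.2. A safeguarded path-following method

Theorem 5.1 places a central point in a small box around an earlier one. We keep the barrier only on that box and extend it quadratically outside, a device used for $\ell_p$ regression in [4].

A *stage* of the method has three ingredients: a target $\mu_+$, a box in the positive orthant containing the central point $x^*=x(\mu_+)$, and fixed weights $\bar\theta>0$. A *step* projects the current $x$ onto the box, obtaining $\tilde x$, and solves

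$$x^+\in\mathbf 1+W,\qquad z^+\in\mathbf 1+W^\perp,\qquad z^++\bar\Theta x^+=\mu_+\widetilde X^{-1}\mathbf 1+\bar\Theta\tilde x. \tag{5.2}$$

This is one system with matrix $K_3$, evaluated at any $(\bar x,\bar z)$ with $\bar z_i/\bar x_i=\bar\theta_i$. Its solution also supplies $y$.

**Theorem 5.2.** *In the model of Section 2, w.h.p. the following holds for every $\mu\in\mathcal I$. A sequence of such stages, with all systems solved by unpreconditioned MINRES in exact arithmetic, computes the central point of parameter $\mu$ to accuracy $n^{-A}$. It uses $O(\log^3n)$ systems and $O(\mu^{-1/2}\log^4n)$ products with $J$ and $J^T$.*

*Proof.* We may assume $A\ge10$. Suppose that $|1-\mu_+/(\bar\theta_i\xi^2)|\le\varrho<1$ for every $i$ and every $\xi$ in the $i$th side of the box. The central point is a fixed point of (5.2), and $x^+-x^*$ is orthogonal to $z^+-z^*$. Therefore

$$\|\bar\Theta^{1/2}(x^+-x^*)\|^2+\|\bar\Theta^{-1/2}(z^+-z^*)\|^2\le\varrho^2\|\bar\Theta^{1/2}(x-x^*)\|^2.$$

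All weights, right-hand sides and inverse norms below are polynomially bounded in $n$. So it suffices to solve each system to accuracy $n^{-C}$, and a stage needs $O(\ell/(1-\varrho))$ steps.

The first stage has target $\mu_0$, box $[\mu_0/(C\sqrt\ell),\,C\sqrt\ell]^n$ and weights $\bar\theta_i=C^2\ell/\mu_0$. The box contains $x^*$ by Theorem 3.3, and $1-\varrho\ge c/\ell^2$. Since the weights are equal, (5.2) amounts to a projection onto $W$. This is one solve with $K_3$ at $X=Z=I$, whose condition number is bounded by (G1). The stage costs $O(\ell^3)$ systems and $O(\ell^4)$ products.

Each later stage starts from the computed approximation $\bar x$ of $x(\bar\mu)$ and sets $\bar z_i=\bar\mu/\bar x_i$. Its target is $\mu_+=\max(\mu,\bar\mu e^{-c/\sqrt\ell})$, and its box is $\prod_i[\bar x_i/1.1,\,1.1\bar x_i]$. For small $c$, Theorem 5.1 shows that the box contains $x^*$, and we may take $\varrho=1/2$. The bounds of Theorem 4.3 for $K_3$ persist at $(\bar x,\bar z)$ by perturbation.

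Such a stage costs $O(\ell)$ systems and $O(\bar\mu^{-1/2}\ell^{7/2})$ products. There are $O(\ell^{3/2})$ of these stages, and the sum of $\bar\mu^{-1/2}$ over them is $O(\sqrt\ell\,\mu^{-1/2})$. □

### 5.3. A lower bound for all matrix-free solvers

Consider any adaptive, possibly randomized algorithm that is given the central point and a right-hand side. It may do unlimited computation, but it sees $J$ only through products with $J$ and $J^T$. As in [3, 14], we expose the randomness one query at a time.

**Theorem 5.3.** *In the model of Section 2, fix $n^{-2/3}\log^2n\le\mu\le\mu_0$. Let $r\in\mathbb R^n$ be an independent standard Gaussian vector, and let $K_3(w,y,p)=(r,0,0)$. The output $\tilde w$ of any algorithm making $T$ products satisfies, w.h.p.,*

$$\|\tilde w-w\|^2\ge\big(1-C\sqrt\mu\,(T+1)\big)\|w\|^2.$$

*Proof.* We may assume $T\le1/\delta$.

*The solution.* We have $w=Rr$ with $R=\Theta^{-1/2}P\Theta^{-1/2}$. Lemma 4.1 gives $\|R\|\le C/\delta$ and $R_{ii}\le C$. By the mirror of Lemma 4.2, $R$ has $k-1$ eigenvalues at least $c/\delta$. Hence w.h.p.

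$$w^T\Theta w=r^TRr\le Cn,\qquad \|w\|^2\ge cn/\delta,\qquad (\hat u^Tw)^2\le C\ell/\delta^2.$$

From now on rescale $w$ to unit length, so that

$$w^T\Theta w\le C\delta,\qquad (\hat u^Tw)^2\le C\delta. \tag{5.3}$$

*The queries.* Write $J=(JJ^T)^{1/2}U$ and reveal the first factor, which is independent of $U$. Given $W$, the map $U$ is a uniform isometry from $W^\perp$ onto $\mathbb R^m$, and it can be sampled as needed. A product $Uq$ then requires only $\Pi q$. A product with $U^T$ requires at most one new random direction in $W^\perp$, obtained by projecting a Gaussian vector. So it suffices to consider queries $q\mapsto\Pi q$. Two extra queries supply $b$ and the central multiplier.

Append $\tilde w$ as a further query. Then continue by running MINRES and querying its output. After $T'\le C\delta^{-1}\ell^{5/2}$ queries in all, $w$ is within $1/n$ of their span w.h.p. The hypothesis on $\mu$ gives $\sqrt{T'/n}\le C\delta$.

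We now work under $\nu_{u,s}$, which is permitted by (3.3). Put $\mathcal K_j=\operatorname{span}(\hat u,\hat s,q_1,g_1,\dots,q_j,g_j)$. Here the $j$th query $q_j$ may be taken of unit length and orthogonal to $\mathcal K_{j-1}$, and $g_j$ is defined by

$$\Pi q_j=\beta_jq_j+\sqrt{\beta_j(1-\beta_j)}\,g_j,\qquad \beta_j=\|\Pi q_j\|^2.$$

Given the past, $g_j$ is uniform on the unit sphere orthogonal to $\mathcal K_{j-1}$ and $q_j$. The number $\beta_j$ has the Beta$((n-m-j)/2,(m-j)/2)$ law. So w.h.p. $\beta_j=1-\eta+O(\delta)$, where $\eta=m/n$.

Fix a diagonal matrix $E$ with $\|E\|\le1$. Form the triangular matrix whose $j$th column contains the inner products of $Eg_j$ with the basis vectors preceding $g_j$. Evaluated at two fixed unit vectors, its bilinear form is a sum of conditionally centered subgaussian terms with total variance proxy $C/n$. A net argument bounds its norm by $C\sqrt{T'/n}\le C\delta$ w.h.p. Concentration on the sphere also gives $g_j^TEg_j=\operatorname{tr}E/n+O(\delta)$.

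Let $\Pi_j$ project onto $\mathcal K_{j-1}+\operatorname{span}q_j$. We conclude that, simultaneously for all $j$ and all $\psi\in\operatorname{span}(g_j,\dots,g_{T'})$ with $\|\psi\|\le1$,

$$\psi^TE\psi=\frac{\operatorname{tr}E}n\|\psi\|^2+O(\delta),\qquad \|\Pi_jE\psi\|\le C\delta. \tag{5.4}$$

*The gain from one query.* Since $w\in W$, there are numbers $a_j$ with $w^Tq_j=\sqrt{\beta_j}\,a_j$ and $w^Tg_j=\sqrt{1-\beta_j}\,a_j$. Fix $j$ and set

$$\tau=\sum_{i\ge j}a_i^2,\qquad \psi=\sum_{i\ge j}a_ig_i,\qquad \Omega=(I+\Theta)^{-1},\qquad w'=w-\Pi_jw.$$

Then $\|w'\|^2\le\tau-\beta_ja_j^2+n^{-2}$ and $w^T\psi=\sqrt\eta\,\tau+O(\delta)$.

By (3.4), $\operatorname{tr}\Omega^2\le m+Ck$ and $\operatorname{tr}(\Theta\Omega^2)\le Ck$. Using (5.3), and (5.4) for these two matrices, we obtain

$$\|\Omega\psi\|^2\le\eta\tau+C\delta,\qquad |w^T(I-\Omega)\psi|\le\|\Theta^{1/2}w\|\,\|\Theta^{1/2}\Omega\psi\|\le C\delta.$$

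Using also (5.4) for $E=\Omega$, we get $w'^T\Omega\psi=\sqrt\eta\,\tau+O(\delta)$. Therefore

$$0\le\|w'-\eta^{-1/2}\Omega\psi\|^2\le-\beta_ja_j^2+C\delta.$$

Thus $a_j^2\le C\delta$ for every $j$. By (5.3) and $s^Tw=0$, the projection of $w$ onto $\mathcal K_{T+3}$ has squared norm at most $C\delta(T+1)$. This subspace contains $\tilde w$, which proves the claim. □

## 6. Conclusions

For Todd's Gaussian linear program with $m/n$ bounded away from 0 and 1, and for $\mu\in\mathcal I$, the condition number of $K_3$ is the cube root of those of $K_2$ and $K_1$, up to logarithms. Polylogarithmically many unreduced systems suffice to follow the path through this range. For $\mu\ge n^{-2/3}\log^2n$ and the right-hand sides of Theorem 5.3, unpreconditioned MINRES is optimal among matrix-free solvers up to logarithms.

The results do not cover quadratic objectives or the final stage $\mu<C_0(\log n/n)^2$. In that stage $\mu^{-1/2}$ is already of order at least $n/\log n$, while $m$ products determine $J$ completely. Whether the lower bound extends to all of $\mathcal I$ remains open.

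## Appendix

We prove Theorem 3.3. By symmetry, it is enough to prove one statement from each mirror pair.

*Norm bounds.* The identity $u^Ts=0$ reads $\mathbf 1^T(x+z)=n(1+\mu)$. Hence $\|u\|_1,\|s\|_1\le3n$, and (G1) gives $\|x\|,\|z\|\le C\sqrt n$.

By concentration on the sphere, $\|\Pi\mathbf 1\|^2\ge cn$ and $\|\Pi\mathbf 1\|_4\le Cn^{1/4}$ w.h.p. Since $\Pi z=\Pi\mathbf 1$, Hölder's inequality gives

$$cn\le z^T\Pi\mathbf 1\le(\|z\|_1\|z\|)^{1/2}\|\Pi\mathbf 1\|_4.$$

So $\|z\|_1\ge cn$, and likewise $\|x\|_1\ge cn$. Also $\mathbf 1^Tu=n\mu-\|z\|_1$. It follows that w.h.p., for all $\mu\le\mu_0$,

$$c\sqrt n\le\|u\|,\|s\|\le C\sqrt n. \tag{A.1}$$

*An auxiliary measure.* Fix $\mu\in\mathcal I$, and integrate (3.1) over $\alpha\in[1/2,3]$. With $f_i=x_i+z_i$, the constraint $u^Ts=0$ determines $\alpha$ through $\sum_if_i=n(\alpha+\mu/\alpha)$.

Expand $\mathbb E_\nu\mathcal D$ as in Corollary 3.2. In the term indexed by $B$, use the coordinates $\xi_i=x_i$ on $B$ and $\xi_i=z_i$ on $N$. The coarea formula yields a measure $\mathcal M$ on pairs $(\xi,B)$, of total mass $5/2$. Its density with respect to $d\xi$ is

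$$\pi(\xi,B)=c''_{n,m}\,\omega_B\,\frac{\|u\|^{1-m}\|s\|^{1+m-n}}{\alpha-\mu/\alpha}.$$

Call $\xi$ *admissible* if $\alpha\in[1,2]$ and (A.1) holds, with the constants adjusted by a factor of two. The other points with $\alpha\in[1,2]$ have negligible mass.

*A resampling inequality.* Fix $B$, indices $i_0\in B$ and $j_0\in N$, and a set $S$ with $|S|\le c_1n$, where $c_1$ is a small constant. Put $S^+=S\cup\{i_0,j_0\}$. Let $\xi$ be admissible. Let $\xi'$ agree with $\xi$ outside $S^+$, with $\xi_i'\in[\delta,2]$ on $S^+$ and $\xi'_{i_0},\xi'_{j_0}\in[1,2]$. We claim that

$$\pi(\xi,B)\le n^3\,\pi(\xi',B)\prod_{i\in S^+}Ce^{-cf_i^2}. \tag{A.2}$$

Let $H=\sum_{S^+}(1+f_i)$. By (A.1), $H\le C\sqrt{c_1}\,n$. Hence $\alpha'\in[1/2,3]$ and $|\alpha'-\alpha|\le CH/n$. Expanding the squares gives

$$\|u'\|^2-\|u\|^2\le CH-\sum_{S^+}x_i^2.$$

The inequality $\log(a'/a)\le(a'-a)/a$ and (A.1) now give

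$$(m-1)\log\frac{\|u'\|}{\|u\|}\le CH-c\sum_{S^+}x_i^2,$$

and the mirror estimate holds for $s$. Finally, $\omega_B(\xi)\le1$, while $|s'_{i_0}|,|u'_{j_0}|\ge1/4$ gives $\omega_B(\xi')\ge c/n^2$. Completing the square in each $f_i$ proves (A.2).

Integrate (A.2), averaging $\xi'_{S^+}$ over $[1,2]^{S^+}$, and sum over $B$. For any measurable $E\subset(0,\infty)$ we get

$$\mathcal M(\text{admissible},\ \xi_i\in E\text{ for all }i\in S)\le Cn^3\Big(C\int_Ee^{-c(\xi+\mu/\xi)^2}d\xi\Big)^{|S|}. \tag{A.3}$$

*Upper counts.* With $|S|=1$, (A.3) shows that $\max_if_i>C\sqrt\ell$ has negligible mass.

Next take $E=(0,\tau]$ with $\tau\ge\delta$, and sum over all sets $S$ of size $j=\lceil Kn\tau\rceil\le c_1n$. The admissible points with at least $j$ coordinates in $E$ have mass at most $Cn^3(C/K)^j$. This is negligible for a large constant $K$. Taking a union over dyadic $\tau$, we conclude that, outside negligible mass,

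$$\#\{i:\xi_i\le\tau\}\le Cn\tau\qquad(\tau\ge\delta). \tag{A.4}$$

For $j>c_1n$ this bound is trivial.

*Lower counts.* Let $2\delta\le\tau\le1$ and $j=\lfloor c_2n\tau\rfloor$. For fixed $B$, let $\mathcal E$ be the set of admissible points having fewer than $j$ indices $i\in B$ with $\xi_i\le\tau$.

For each $S\subset B\setminus\{i_0\}$ of size $j$, integrate (A.2) with $\xi'_S\in[\tau/2,\tau]^S$. This gives $\mathcal M(\mathcal E)\le Cn^3(C/\tau)^j\mathcal M(\mathcal E_S)$. Here $\mathcal E_S$ consists of the points for which $\{i\in B:\xi_i\le\tau\}$ contains $S$ and has at most $2j$ elements.

A point belongs to at most $4^j$ of the sets $\mathcal E_S$. Averaging over the $\binom{m-1}j$ choices of $S$, and summing over $B$, bounds the exceptional mass by $Cn^3(Cc_2)^j$. Choose $c_2$ small and take a dyadic union. Outside negligible mass we then have

$$\#\{i\in B:\xi_i\le\tau\}\ge cn\tau,\qquad \#\{i\in N:\xi_i\le\tau\}\ge cn\tau\qquad(2\delta\le\tau\le1). \tag{A.5}$$

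*Regularity.* Item 1 has been proved, and item 2 follows from (A.4).

Let $\Lambda\ge4$. An index with $x_i>\Lambda z_i$ either lies in $B$ and has $\xi_i>\sqrt\Lambda\,\delta$, or lies in $N$ and has $\xi_i<\delta$. By (A.4) and (A.5), there are at most $m-c\sqrt\Lambda\,n\delta+Cn\delta$ such indices. For a large constant $\Lambda$ this is at most $m-2n\delta$, which gives item 3.

The same estimates give $\#\{i:4\delta<z_i\le\tau\}\ge cn\tau$ for $C\delta\le\tau\le1$. Integrating against $\tau^{-2}d\tau$ gives item 4, even with the sum restricted to $z_i>4\delta$.

*All values of the parameter.* Apply the argument with $\mu=4^{-j}\mu_0\in\mathcal I$. As $\alpha$ ranges over $[1,2]$, the parameters $\mu/\alpha^2$ cover $\mathcal I$. The exceptional masses can be made smaller than any fixed power of $1/n$. By Markov's inequality, w.h.p. the exceptional values of $\alpha$ have measure less than $1/n$ for every $j$.

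By (2.2), every central point with parameter in $\mathcal I$ is then within a componentwise factor $1+O(n^{-1/2})$ of a nonexceptional one. The four properties survive this perturbation, and the division by $\alpha$, after doubling $\Lambda$ and adjusting the constants. □

## References

[1] K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.

[2] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020.

[4] S. Bubeck, M.B. Cohen, Y.T. Lee, and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In *ACM Symposium on Theory of Computing*, 2018.

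[5] J. Dunagan, D.A. Spielman, and S.-H. Teng. Smoothed analysis of interior-point algorithms: condition number. arXiv:cs/0302011, 2003.

[6] A. Forsgren. Inertia-controlling factorizations for optimization algorithms. *Applied Numerical Mathematics*, 43:91–107, 2002.

[7] A. Ghannad, D. Orban, and M.A. Saunders. Linear systems arising in interior methods for convex optimization: a symmetric formulation with bounded condition number. *Optimization Methods and Software*, 37, 2022.

[8] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289, 1985.

[9] A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, 1997.

[10] C. Greif, E. Moulding, and D. Orban. Bounds on eigenvalues of matrices arising from interior-point methods. *SIAM Journal on Optimization*, 24:49–83, 2014.

[11] N. Halko, P.-G. Martinsson, and J.A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288, 2011.

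[12] B.S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41:334–351, 1977.

[13] S. Mizuno, M.J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, 18:964–981, 1993.

[14] A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.

[15] B. Morini, V. Simoncini, and M. Tani. Spectral estimates for unreduced symmetric KKT systems arising from Interior Point methods. *Numerical Linear Algebra with Applications*, 23:776–800, 2016.

[16] B. Morini, V. Simoncini, and M. Tani. A comparison of reduced and unreduced KKT systems arising from interior point methods. *Computational Optimization and Applications*, 68:1–27, 2017.

[17] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, no. 82, 2013.

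[18] M.J. Todd. Probabilistic models for linear programming. *Mathematics of Operations Research*, 16:671–693, 1991.

[19] Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728, 2025.

[20] Y. Ye. Toward probabilistic analysis of interior-point algorithms for linear programming. *Mathematics of Operations Research*, 19:38–52, 1994.
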